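# Feasible descent for in-network resource allocation with several demands: rigidity and excitation conditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed resource allocation; Anytime algorithms; Universal rigidity; Persistency of excitation; Digraphs

## Abstract

With one demand equation, networked agents can lower their total cost, and meet the demand at all times, by comparing marginal costs with their neighbors. We determine when this remains possible with $p$ weighted demand equations. For undirected graphs and generic weights, a continuous local rule that always yields a feasible descent direction exists if and only if the bar framework formed by the agents' weight vectors is universally rigid. For arbitrary digraphs and full-rank weights, such a rule that is invariant under price shifts exists if and only if a linear one does. The linear rule gives an algorithm with one state per agent, which converges for every solvable problem with convex costs and locally Lipschitz gradients. We also bound how far marginal costs must be relayed for linear descent when the weights are generic. On connected undirected graphs, $p$ hops suffice. On directed rings of growing size, a bounded number of hops suffices exactly when the weights are uniformly persistently exciting, and two demands can force a number of hops proportional to the ring size.

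## 1. Introduction

Consider $N$ agents that choose scalars $x^i$ to solve

$$\min_{x\in\mathbb R^N} f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \Omega x=\sum_{i=1}^N\omega^ix^i=b. \tag{1}$$

Here $f^i$ is the convex cost of agent $i$, and $\omega^i\in\mathbb R^p$ lists its weights in $p$ demand equations.

For one unweighted demand, the flow $\dot x=-L\nabla f(x)$, with $L$ the Laplacian of a strongly connected weight-balanced digraph, solves (1) from any feasible point. It has no auxiliary states, and stopping it at any time gives a feasible allocation no worse than the initial one. Kia [1] observed that the algorithms of this family cover only a single unweighted demand. The algorithm in [1] handles several weighted demands, but it uses $3p$ auxiliary states per agent and meets the demands only in the limit. We ask *for which networks and weights the agents can instead find a feasible descent direction from their neighbors' marginal costs.*

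*Literature review:* Feasible descent for one demand goes back to [2,3]. It is developed in [4,5], and nonlinear versions appear in [6]. For several demands, multiplier-based methods now use $2p$ auxiliary states per agent [7], and can use fewer when the constraints are sparse [8]. Feasible methods let a group of agents reallocate jointly [9,10]. These constructions give sufficient conditions. We know of no earlier necessary and sufficient condition for $p\ge2$.

Our answer uses the theory of positive semidefinite stresses, due to Connelly [11] and Gortler and Thurston [12]. Its closest use in control is [13], where universal rigidity characterizes the stabilizability of affine formations under *linear symmetric* laws. Our necessity results cover nonlinear rules, including those that are not differentiable or have a degenerate linearization.

*Statement of contributions:* Our main tool shows that every alternative realization of the weight vectors turns every feasible local rule into a divergence-free vector field. We use it to prove that, on any digraph, continuous rules invariant under price shifts achieve descent only if linear rules do (Theorem 4.1). For undirected graphs and generic weights, we remove the invariance assumption and show that descent is equivalent to universal rigidity (Theorem 4.2). For directed rings with weights in general position, we bound the relaying distance needed for linear descent above and below in terms of an excitation length (Theorem 4.3). For an open set of weights with two demands, no continuous feasible rule that never raises the cost can lower it with information from at most $N/7$ hops on that ring (Proposition 4.3).

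The negative results do not restrict algorithms, such as that of [1], that allow transient infeasibility or cost increases. The positive results use coefficients designed offline from the graph and the weights, and they require agents to share marginal costs.

## 2. Preliminaries

This section fixes notation and recalls the facts we need about graphs and rigidity.

### 2.1. Notations

We write $\mathrm{Sym}(A)=(A+A^\top)/2$ and denote the standard basis vectors by $e_i$. The vector $1_Ig$ agrees with $g$ on the index set $I$ and is zero elsewhere.

The matrix $\Omega=[\omega^1,\dots,\omega^N]$ is in *general position* if any $p$ of its columns are independent. It is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic, and generic matrices are in general position.

We use a standard consequence of the separating hyperplane theorem:

**(A)** A subspace of symmetric matrices contains a positive definite matrix if and only if its orthogonal complement contains no nonzero positive semidefinite matrix.

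### 2.2. Graph theory

In a digraph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, the set $\mathcal N^i$ consists of $i$ and the agents from which $i$ receives information. A matrix $J$ *conforms* to $\mathcal G$ if $J_{ij}=0$ for $j\notin\mathcal N^i$. In the power $\mathcal G^r$, each agent receives information from all agents that can reach it in at most $r$ hops.

An undirected graph with $N>p$ is *$p$-connected* if it stays connected after any deletion of fewer than $p$ nodes. By Menger's theorem, any two sets of $p$ nodes in such a graph are joined by $p$ disjoint paths, possibly of length zero.

### 2.3. Universal rigidity

A *framework* is a graph whose $v$ nodes are points of $\mathbb R^d$ and whose edges are called bars. It is *universally rigid* if every placement of its nodes, in any dimension, with the same bar lengths has the same pairwise distances. A *stress matrix* is a symmetric $v\times v$ matrix that vanishes at distinct nonadjacent pairs and annihilates the all-ones vector and the $d$ coordinate vectors.

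**Theorem 2.1** (*Gortler and Thurston [12]*). *A universally rigid framework in $\mathbb R^d$ with $v\ge d+2$ nodes and algebraically independent coordinates has a positive semidefinite stress matrix of rank $v-d-1$.*

For undirected $\mathcal G$, the *weight framework* has nodes $0,\omega^1,\dots,\omega^N\in\mathbb R^p$. Its bars join $0$ to every $\omega^i$, and $\omega^i$ to $\omega^j$ for every link. It is universally rigid exactly when any vectors $q^1,\dots,q^N$, in any dimension, that satisfy

$$q^{i\top}q^j=\omega^{i\top}\omega^j,\qquad i\in\mathcal V,\ j\in\mathcal N^i, \tag{2}$$

satisfy the same equality for all pairs $i,j$.

## 3. Problem statement

**Assumption 1.** The matrix $\Omega$ has rank $p$, with $1\le p<N$. Each $f^i$ is convex with a locally Lipschitz derivative, and (1) has a minimizer.

This assumption is in force throughout. Let $\mathcal R=\operatorname{range}\Omega^\top$, and let the columns of $Z$ be an orthonormal basis of $\ker\Omega$. A feasible $x$ is optimal if and only if its vector of marginal costs $g=\nabla f(x)$ lies in $\mathcal R$.

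As in [1], the agents are integrators, $\dot x^i=\psi^i$.

**Definition 3.1** (*Safe rules and descent rules*). A *safe rule* on $\mathcal G$ is a continuous map $\psi:\mathbb R^N\to\mathbb R^N$ such that $\psi^i(g)$ depends only on $(g_j)_{j\in\mathcal N^i}$, and

$$\Omega\psi(g)=0,\qquad g^\top\psi(g)\le0\qquad\text{for all }g. \tag{3}$$

It *improves at* $g$ if $g^\top\psi(g)<0$. It is a *descent rule* if it improves at every $g\notin\mathcal R$. It is *shift-invariant* if $\psi(g+\Omega^\top\lambda)=\psi(g)$ for all $g$ and $\lambda$.

At a given feasible point, every $g$ arises from costs of the form $\frac12(x^i-c_i)^2$. Thus (3) says precisely that the demands stay met and the total cost does not rise, whatever the costs are. Shift invariance means that the rule is unaffected when prices $\lambda$ are charged for the contributions, which changes $f$ by a constant on the feasible set. For one unweighted demand, it says that only differences of marginal costs matter.

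Define the linear spaces

$$\mathcal J=\{J\text{ conforming to }\mathcal G:\ \Omega J=0\},\qquad \mathcal W=\{W\in\mathcal J:\ W\Omega^\top=0\}.$$

A *descent matrix* is a $W\in\mathcal W$ with $g^\top Wg>0$ for all $g\notin\mathcal R$. Equivalently, $Z^\top\mathrm{Sym}(W)Z\succ0$, so its existence is a semidefinite feasibility problem. These notions are preserved by the substitution

$$(\Omega,W)\mapsto(T\Omega D,\ D^{-1}WD^{-1}) \tag{4}$$

for invertible $T$ and invertible diagonal $D$.

For strongly connected $\mathcal G$, the *descent radius* $r^\star$ is the least $r\ge1$ for which $\mathcal G^r$ admits a descent matrix. The choice $W=ZZ^\top$ shows that $r^\star\le N-1$. Our objective is to decide when descent rules exist and to estimate $r^\star$.

## 4. Existence of distributed descent rules

We first show that a descent matrix solves (1). We then prove the converse results, and close with the descent radius of undirected graphs and directed rings.

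**Proposition 4.1** (*Convergence with one state per agent*). *Let $W$ be a descent matrix. From every feasible initial point, the solution of*

$$\dot x^i=-\sum_{j\in\mathcal N^i}W_{ij}\nabla f^j(x^j) \tag{5}$$

*stays feasible, has nonincreasing cost and finite length, and converges to a minimizer of (1). If the costs are strongly convex, the convergence is exponential.*

**Proof.** Feasibility follows from $\Omega W=0$. Choose a minimizer $x^\star$ and $\mu^\star$ with $\nabla f(x^\star)+\Omega^\top\mu^\star=0$. Put

$$\phi^i(s)=f^i(s)-f^i(x_i^\star)+\omega^{i\top}\mu^\star(s-x_i^\star)\ge0,\qquad \gamma_i=\nabla\phi^i(x^i).$$

On the feasible set, $V=\sum_i\phi^i(x^i)$ equals $f(x)-f(x^\star)$. If $\sigma>0$ is the least eigenvalue of $Z^\top\mathrm{Sym}(W)Z$, then

$$\dot V\le-\sigma\|Z^\top\gamma\|^2,\qquad \|\dot x\|\le\|W\|\,\|Z^\top\gamma\|.$$

For $m$-strongly convex costs, $\|Z^\top\gamma\|^2\ge2mV$, which gives exponential convergence.

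In general, there is $\delta>0$ with $\|Z^\top\gamma\|\ge\delta\|\gamma\|$ on the feasible set. We use the sign argument of [17]. Otherwise $\gamma/\|\gamma\|$ converges, along some feasible sequence $x_k$, to a unit vector $\bar\gamma\in\mathcal R$. For large $k$, every nonzero $\bar\gamma_i$ has the sign of $x_k^i-x_i^\star$. Hence $\bar\gamma^\top(x_k-x^\star)>0$, which contradicts $x_k-x^\star\in\ker\Omega$. Therefore $-\dot V\ge c\|\gamma\|\|\dot x\|$ for some $c>0$.

For $v>0$, each finite endpoint $a(v)$ of an interval $\{\phi^i\le v\}$ is monotone, is bounded as $v\downarrow0$, and satisfies $a'(v)=1/\nabla\phi^i(a(v))$. The sum $h(v)$ of $|a'(v)|$ over all these endpoints is thus integrable on bounded intervals.

When $V>0$, some agent has $\phi^i(x^i)\ge V/N$, so convexity gives $\|\gamma\|\,h(V/N)\ge1$. Consequently

$$\|\dot x\|\le-c^{-1}h(V/N)\dot V.$$

When $V=0$, the solution is at rest. So the solution has finite length, exists for all time, and converges. Its limit satisfies $W\nabla f=0$, hence $\nabla f\in\mathcal R$. □

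All our impossibility results rest on the next lemma, a flux argument in the spirit of Bendixson's criterion.

**Lemma 4.1** (*Divergence obstruction*). *Let $Q\in\mathbb R^{N\times n}$. If $\operatorname{tr}(Q^\top JQ)=0$ for all $J\in\mathcal J$, then no safe rule improves at any $g\in\operatorname{range}Q$. If the trace vanishes for all $J\in\mathcal W$, the same holds for shift-invariant safe rules.*

**Proof.** Convolve the rule $\psi$ with a smooth, compactly supported approximate identity. The resulting maps $\psi_\varepsilon$ converge to $\psi$ uniformly on compact sets. Convolution preserves locality, the identity $\Omega\psi=0$, and shift invariance. Thus the Jacobian $D\psi_\varepsilon$ lies everywhere in $\mathcal J$, and in $\mathcal W$ in the shift-invariant case.

The vector field $\zeta\mapsto Q^\top\psi_\varepsilon(Q\zeta)$ on $\mathbb R^n$ has divergence $\operatorname{tr}(Q^\top D\psi_\varepsilon Q)=0$. Its flux through any sphere about the origin is therefore zero. Letting $\varepsilon\to0$ gives

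$$\int_{\|\zeta\|=s}(Q\zeta)^\top\psi(Q\zeta)\,dS=0\qquad\text{for all }s>0,$$

where for $n=1$ the integral is a sum over two points. The integrand is continuous and nonpositive, so it vanishes identically. □

**Theorem 4.1** (*Reduction to linear rules over arbitrary digraphs*). *Let $\mathcal G$ be any digraph.*

*(a) If $W$ is a descent matrix, then $\psi(g)=-Wg$ is a shift-invariant descent rule.*

*(b) If there is no descent matrix, there is $g^\circ\notin\mathcal R$ at which no shift-invariant safe rule improves.*

*(c) If every $W\in\mathcal W$ with $\mathrm{Sym}(W)\succeq0$ has $\mathrm{Sym}(W)=0$, then no safe rule, shift-invariant or not, improves anywhere.*

**Proof.** Part (a) is immediate. Let $\mathcal L=\{Z^\top\mathrm{Sym}(W)Z:W\in\mathcal W\}$.

In case (b), fact (A) gives a nonzero $X\succeq0$ in $\mathcal L^\perp$. Apply Lemma 4.1 with $Q=ZX^{1/2}$. Any nonzero $g^\circ\in\operatorname{range}Q$ lies in $\ker\Omega=\mathcal R^\perp$, so $g^\circ\notin\mathcal R$.

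In case (c), $\mathcal L$ contains no nonzero positive semidefinite matrix, because $W=ZZ^\top WZZ^\top$ on $\mathcal W$. Fact (A) gives $X\succ0$ in $\mathcal L^\perp$. On $\mathcal J$, the functional $J\mapsto\operatorname{tr}(ZXZ^\top J)$ vanishes on the kernel of $J\mapsto J\Omega^\top$. It therefore equals $\operatorname{tr}(\Theta^\top J\Omega^\top)$ for some $\Theta\in\mathbb R^{N\times p}$. Set

$$\Sigma=ZXZ^\top-\Theta\Omega-\Omega^\top\Theta^\top+t\,\Omega^\top\Omega .$$

Since $\Omega J=0$, we have $\operatorname{tr}(\Sigma J)=0$ for all $J\in\mathcal J$. The first three terms define a quadratic form that is positive definite on $\ker\Omega$, so $\Sigma\succ0$ for large $t$. Apply Lemma 4.1 with $Q=\Sigma^{1/2}$. □

For undirected graphs and generic weights, shift invariance can be dropped and the condition becomes geometric.

**Theorem 4.2** (*Descent over undirected graphs is equivalent to universal rigidity*). *Let $\mathcal G$ be undirected and $\Omega$ generic. The following are equivalent.*

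*(a) There is a symmetric descent matrix.*

*(b) There is a descent rule.*

*(c) At each $g\notin\mathcal R$, some safe rule improves.*

*(d) The weight framework is universally rigid.*

**Proof.** Clearly (a) implies (b), and (b) implies (c).

Assume (c). We first show that $|\mathcal N^j|>p$ for every $j$. Otherwise the weight vectors indexed by $\mathcal N^j$ are independent, so column $j$ of every $J\in\mathcal J$ is zero. By Lemma 4.1, no safe rule improves at $e_j$. But $e_j\notin\mathcal R$, since a vector of $\mathcal R$ with $p$ zero entries is zero. This contradicts (c).

Now let $q^1,\dots,q^N$ satisfy (2), and let $Q$ have rows $q^{i\top}$. For $J\in\mathcal J$,

$$\operatorname{tr}(Q^\top JQ)=\sum_{i,j}J_{ij}\,q^{i\top}q^j=\sum_{i,j}J_{ij}\,\omega^{i\top}\omega^j=\operatorname{tr}(\Omega J\Omega^\top)=0 .$$

Lemma 4.1 and (c) give $\operatorname{range}Q\subseteq\mathcal R$, so $Q=\Omega^\top B$ for some $B$. By (2), $\omega^{j\top}(BB^\top-I)\omega^i=0$ for $j\in\mathcal N^i$. These $\omega^j$ span $\mathbb R^p$, so $(BB^\top-I)\omega^i=0$ for every $i$. Hence $BB^\top=I$ and $QQ^\top=\Omega^\top\Omega$, which proves (d).

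Assume (d). A generic translation makes the coordinates of all $N+1$ nodes algebraically independent, and it changes neither rigidity nor stress matrices. Theorem 2.1 gives a stress matrix $S\succeq0$ of rank $N-p$. Its kernel is spanned by the all-ones vector and the vectors $(0,\Omega^\top\lambda)$, where the first entry belongs to the node at the origin.

Delete that node's row and column to obtain $W\succeq0$. This matrix conforms to $\mathcal G$. Moreover, $g^\top Wg=0$ exactly when $(0,g)\in\ker S$, that is, when $g\in\mathcal R$. This proves (a). □

**Remark 4.1** (*Memory, clocks and discrete time*). An algorithm may select its rule using the allocation, the time, random choices or internal states. If it must remain safe after an unannounced change of costs, each selected rule must satisfy (3). Our obstructions hold for all the rules concerned simultaneously, so they also apply to such algorithms.

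For example, suppose that (d) of Theorem 4.2 fails, and take $g^\circ\notin\mathcal R$ at which no safe rule improves. Let the costs be strictly convex with $\nabla f(x(0))=g^\circ$. Any iteration $x(k+1)=x(k)+\psi_k(\nabla f(x(k)))$ with safe rules $\psi_k$ and nonincreasing cost stays forever at the nonoptimal point $x(0)$, because a nonzero step orthogonal to $g^\circ$ raises the cost.

A continuous-time trajectory might leave such a point tangentially to a level set and improve later. Theorems 4.1(b) and 4.2 do not exclude this, whereas Theorem 4.1(c) does.

We turn to the descent radius. Through Theorem 4.2, known facts on rigidity yield bounds for undirected graphs. The lower bound below is the connectivity condition of [15], and the bound $2\rho$ comes from the affine rigidity theorem of [14]. We include direct proofs.

**Proposition 4.2** (*Descent radius of connected graphs*). *Let $\mathcal G$ be undirected and connected, let $\Omega$ be generic, and let $\rho$ be the least $r$ for which $\mathcal G^r$ is $p$-connected. Then*

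$$\rho\le r^\star\le\min\{p,\,2\rho\}.$$

**Proof.** Suppose that $\mathcal G^r$ is not $p$-connected. Enlarging a separator if necessary, partition $\mathcal V$ into a set $S$ of size $p-1$ and nonempty sets $A,B$ with no link between them. Choose $\lambda\ne0$ orthogonal to the weight vectors of $S$. The vector $g=1_A\Omega^\top\lambda$ is nonzero and has at least $p$ zero entries, so $g\notin\mathcal R$. For every $W\in\mathcal W$, however, $g^\top Wg=-g^\top W(1_B\Omega^\top\lambda)=0$. Hence $r^\star\ge\rho$.

Next, order the agents so that each initial segment is connected. For $t>p$, choose a connected set of $p+1$ agents among the first $t$ that contains $t$. It supports a vector $a_t\in\ker\Omega$ with nonzero $t$th entry. These vectors form a basis of $\ker\Omega$, so $\sum_ta_ta_t^\top$ is a descent matrix on $\mathcal G^p$.

For the last bound, fix a set $R$ of $p$ agents. Consider matrices $E$ with rows indexed by $\mathcal V\setminus R$, columns indexed by $\mathcal V$, and entries conforming to $\mathcal G^\rho$. Given a set $X$ of $p$ agents, take $p$ disjoint paths from $X$ to $R$ in $\mathcal G^\rho$. Sending each nonfinal path node to its successor, and fixing the nodes off the paths, is a bijection from $\mathcal V\setminus R$ to $\mathcal V\setminus X$ along allowed entries. So the minor of $E$ that omits the columns $X$ is a nonzero polynomial.

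Choose a rational $E_0$ with all these minors nonzero. Then $\ker E_0=\operatorname{range}\Omega_0^\top$ for some $\Omega_0$ in general position. Mark $p$ allowed positions in each row. Define $E(\Omega)$ by keeping the unmarked entries of $E_0$ and solving $E(\Omega)\Omega^\top=0$ for the marked ones. This matrix is a rational function of $\Omega$ over $\mathbb Q$, and $E(\Omega_0)=E_0$. It therefore has rank $N-p$ at generic $\Omega$, and $E(\Omega)^\top E(\Omega)$ is a descent matrix on $\mathcal G^{2\rho}$. □

For one demand with nonzero weights, every strongly connected digraph has $r^\star=1$: balance its edge weights, take the Laplacian, and apply (4). For two demands, there is no bound independent of $N$.

In the rest of this section, $\mathcal G$ is the *directed ring*, in which agent $i$ hears only agent $i-1$, with indices modulo $N$. An *arc* is a set of consecutive agents. When $\mathrm{Sym}(W)\succeq0$, we use the seminorm $|g|_W=(g^\top Wg)^{1/2}$.

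**Lemma 4.2** (*A conserved matrix on the directed ring*). *Let $2r<N$, and let $W\in\mathcal W$ for $\mathcal G^r$ satisfy $\mathrm{Sym}(W)\succeq0$. There is a symmetric $M\succeq0$ such that, for every $\lambda$ and every arc $I$ with $r\le|I|\le N-r$,*

$$|1_I\Omega^\top\lambda|_W^2=\lambda^\top M\lambda. \tag{6}$$

*Consequently, for every agent $t$,*

$$|\omega^{t\top}\lambda|\;|e_t|_W\le2(\lambda^\top M\lambda)^{1/2}. \tag{7}$$

**Proof.** Let $M_t=-\sum W_{ij}\omega^i\omega^{j\top}$, summed over the pairs with $i-r\le j\le t<i$. These are the links that cross the gap after agent $t$. The identities $\Omega W=0$ and $W\Omega^\top=0$ give

$$M_t-M_{t-1}=-\sum_{i\ne t}W_{it}\omega^i\omega^{t\top}+\sum_{j\ne t}W_{tj}\omega^t\omega^{j\top}=W_{tt}\omega^t\omega^{t\top}-W_{tt}\omega^t\omega^{t\top}=0 .$$

So $M=\mathrm{Sym}(M_t)$ does not depend on $t$. Since $W\Omega^\top=0$,

$$|1_I\Omega^\top\lambda|_W^2=-\sum_{i\in I,\ j\notin I}W_{ij}(\lambda^\top\omega^i)(\omega^{j\top}\lambda).$$

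Both $I$ and its complement have at least $r$ agents. The links in this sum are therefore exactly those that cross the gap before $I$, which proves (6). Subtracting two arcs of lengths $r+1$ and $r$ that differ in agent $t$ gives (7). □

Define the *excitation length* $\ell$ as the least integer for which there is an invertible $T$ such that the unit vectors $u^i=T\omega^i/\|T\omega^i\|$ satisfy

$$\sum_{i=t+1}^{t+\ell}u^iu^{i\top}\succeq I_p\qquad\text{for all }t. \tag{8}$$

The sum may wind around the ring, so $\ell$ is finite when no $\omega^i$ is zero. Condition (8) is the persistency of excitation of adaptive control, with position on the ring in place of time. Our upper bound modifies the Kaczmarz projection algorithm, whose contraction under (8) is classical (see [18]), so that it has finite range and conserves the demands exactly.

**Theorem 4.3** (*Descent radius of directed rings*). *Let $\mathcal G$ be the directed ring and let $\Omega$ be in general position. Then*

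$$\tfrac12\min\{\sqrt\ell,\,N\}\le r^\star\le5\ell\,\lceil12\ell^2\ln(2\ell)\rceil .$$

*In particular, along a sequence of such rings with $N\to\infty$, $r^\star$ is bounded if and only if $\ell$ is bounded.*

**Proof.** *Lower bound.* Suppose that $r=r^\star<N/2$, and let $W$ be a descent matrix on $\mathcal G^r$. General position gives $e_t\notin\mathcal R$, so $|e_t|_W>0$ for all $t$. By (7), $M\succ0$.

Replace $\Omega$ by $M^{-1/2}\Omega$, so that $M=I$, and put $u^t=\omega^t/\|\omega^t\|$. Then (7) gives $|e_t|_W\le2/\|\omega^t\|$. For a unit vector $\lambda$ and an arc $I$ of length $r$, (6) yields

$$1\le\sum_{t\in I}|\omega^{t\top}\lambda|\,|e_t|_W\le2\sqrt r\,\Big(\sum_{t\in I}(u^{t\top}\lambda)^2\Big)^{1/2}.$$

Thus $\sum_{t\in I}u^tu^{t\top}\succeq I_p/(4r)$. Adding $4r$ consecutive arcs shows that $\ell\le4r^2$.

*Upper bound.* By (4), we may assume that $\omega^i=u^i$. Put $n=\ell\lceil12\ell^2\ln(2\ell)\rceil\le13\ell^4$. If $N<2n$, the bound $r^\star\le N-1$ suffices, so assume $N\ge2n$.

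Given $g$, a *sweep* from $q^\circ\in\mathbb R^p$ sets $q=q^\circ$, visits consecutive agents $t$, and performs

$$a_t=g_t-\omega^{t\top}q,\qquad q\leftarrow q+a_t\omega^t .$$

Each step satisfies

$$g_ta_t=\tfrac12a_t^2+\tfrac12\big(\|q_{\rm new}\|^2-\|q_{\rm old}\|^2\big). \tag{9}$$

Also $g_t-\omega^{t\top}q^\circ=a_t+\sum_{s<t}(\omega^{t\top}\omega^s)a_s$. If $F$ is the set of the first $\ell$ agents visited, it follows that

$$\|1_F(g-\Omega^\top q^\circ)\|\le\ell\,\|1_Fa\|. \tag{10}$$

For $g=0$, (8)–(10) show that no step increases $\|q\|^2$, and that any $\ell$ consecutive steps multiply it by at most $1-\ell^{-2}$. Hence, for any $g$, a sweep over at least $n$ agents is an affine map of $q^\circ$ with Lipschitz constant at most $\eta=(2\ell)^{-6}$.

Divide the ring into consecutive blocks with sizes in $[n,2n)$, indexed cyclically by $k$. Let $\lambda_k$ be the fixed point of the sweep over block $k$. It is a linear function of the entries of $g$ in that block. Now sweep block $k$ starting from $\lambda_{k-1}$. Denote the endpoint by $q_k$, and the vector of the numbers $a_t$, extended by zero, by $a^k$.

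The discrepancy $h_k=\lambda_k-q_k$ satisfies

$$\|h_k\|\le\eta\|\lambda_k-\lambda_{k-1}\|\le\eta\big(\|h_k\|+\sqrt{2n}\,\|a^k\|\big),$$

so $\|h_k\|\le2\eta\sqrt{2n}\,\|a^k\|\le\|a^k\|/(4\ell)$. Let $d^k$ be the vector of least norm that is supported on the first $\ell$ agents of block $k+1$ and satisfies $\Omega d^k=h_k$. By (8), it exists and $\|d^k\|\le\|h_k\|$.

Define the linear map $W$ by

$$Wg=\sum_k(a^k+d^k).$$

Each entry of $Wg$ uses only the agent's own entry of $g$ and those of at most $4n+\ell\le5n$ predecessors. Next,

$$\Omega Wg=\sum_k(q_k-\lambda_{k-1}+h_k)=\sum_k(\lambda_k-\lambda_{k-1})=0 .$$

If $g=\Omega^\top\lambda$, then all $\lambda_k$ equal $\lambda$ and $Wg=0$. Thus $W\in\mathcal W$ for $\mathcal G^{5n}$.

Finally, sum (9), shift the index in $\sum_k\|\lambda_{k-1}\|^2$, and substitute $q_k=\lambda_k-h_k$. Using (10) on block $k+1$, we obtain

$$\begin{aligned}g^\top Wg&=\sum_k\Big[\tfrac12\|a^k\|^2+\tfrac12\|h_k\|^2+(g-\Omega^\top\lambda_k)^\top d^k\Big]\\&\ge\sum_k\Big[\tfrac12\|a^k\|^2-\tfrac14\|a^{k+1}\|\,\|a^k\|\Big]\ge\tfrac14\sum_k\|a^k\|^2 .\end{aligned}$$

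If the last sum is zero, all $h_k$ vanish, the $\lambda_k$ coincide, and $g\in\mathcal R$. So $W$ is a descent matrix. □

When the weights are ordered along the ring, the obstruction is stronger and covers every safe rule.

**Proposition 4.3** (*No progress on a directed ring with ordered weights*). *Let $\mathcal G$ be the directed ring and $p\ge2$. Suppose that the vectors $(\omega^i_1,\omega^i_2)$ are pairwise independent, and that the ratios $\omega_2^i/\omega_1^i$ are defined and increasing along an arc of $K$ agents. If $1\le r\le K/7$, then no safe rule on $\mathcal G^r$ improves anywhere.*

**Proof.** By Theorem 4.1(c), it suffices to show that $W\in\mathcal W$ and $\mathrm{Sym}(W)\succeq0$ imply $\mathrm{Sym}(W)=0$. Deleting rows of $\Omega$ only enlarges $\mathcal W$, so we may take $p=2$. Let $M$ be given by Lemma 4.2.

Suppose first that $M\lambda=0$ for some $\lambda\ne0$. At most one agent has $\omega^{t\top}\lambda=0$, and (7) gives $W_{tt}=0$ for all the others. So $\mathrm{Sym}(W)$ is a multiple of some $e_te_t^\top$. Since it annihilates $\Omega^\top$, it is zero.

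It remains to exclude $M\succ0$. Change coordinates so that $M=I$. This preserves or reverses the cyclic order of lines through the origin. The lines spanned by the $K$ ordered weight vectors thus still turn monotonically, through a total angle less than $\pi$. Among seven disjoint subarcs of $r$ agents, one turns through less than $\pi/7$. Label it $\{1,\dots,r\}$.

Let $\lambda',\lambda$ be orthonormal, with $\lambda'$ bisecting that angle. The ratios $\tau_s=\omega^{s\top}\lambda/\omega^{s\top}\lambda'$, $1\le s\le r$, are monotone and satisfy $|\tau_s|<\tan(\pi/14)<1/4$. With $y=\Omega^\top\lambda'$, summation by parts gives

$$1_{[1,r]}\Omega^\top\lambda=\tau_1\,1_{[1,2r]}y+\sum_{s=2}^r(\tau_s-\tau_{s-1})\,1_{[s,2r]}y-\tau_r\,1_{[r+1,2r]}y .$$

All these arcs have lengths between $r$ and $2r\le N-r$. By (6), each truncated vector has seminorm one. The triangle inequality yields

$$1\le|\tau_1|+|\tau_r-\tau_1|+|\tau_r|<1,$$

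a contradiction. □

Taking $K=N$ gives $r^\star>N/7$ on an open set of weights.

The radius is also unbounded for typical weights. Fix $p\ge2$, draw the $\omega^i$ independently from a common density, and put $K=\lfloor\ln N/(2\ln\ln N)\rfloor$. For large $N$, each of $\lfloor N/K\rfloor$ disjoint arcs is ordered with probability $1/K!\ge N^{-1/2}$, independently of the others. Hence $r^\star>K/7$ with probability tending to one.

## 5. Examples

Both examples are solved analytically. They adapt known stress calculations for cycles and bipartite graphs (see [11,16]).

**Two demands on an undirected ring.** Let $N\ge3$ and $\omega^i=(1,t_i)^\top$, with distinct $t_i$. Put

$$\Delta_i=t_{i+1}-t_i,\qquad s_i=\frac{g_{i+1}-g_i}{\Delta_i},\qquad (W_0g)_i=s_{i-1}-s_i .$$

The matrix $W_0$ is symmetric, with kernel $\mathcal R$. Three distinct points on a line have one affine dependency, so every $W\in\mathcal W$ has the form $\operatorname{diag}(\alpha)W_0$. The condition $\Omega W=0$ makes both $\alpha_i$ and $\alpha_it_i$ affine in $t_i$, so $\alpha$ is constant. Thus $\mathcal W=\mathbb RW_0$.

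We have $g^\top W_0g=\sum_i\Delta_is_i^2$, where $s$ is subject only to $\sum_i\Delta_is_i=0$. Let $n_+$ and $n_-$ count the positive and negative $\Delta_i$. Since $\sum_i\Delta_i=0$, the form has signature $(n_+-1,\,n_--1)$ modulo $\mathcal R$. There are two cases.

- If the ring visits the agents in the cyclic order of the $t_i$, in either direction, then $W_0$ or $-W_0$ is a descent matrix. For $t_1<\dots<t_N$, algorithm (5) is $\dot x^i=s_i-s_{i-1}$. It has one state per agent, where the algorithm of [1] has seven.
- For any other order, $W_0$ is indefinite. By Theorem 4.1(c), no safe rule ever lowers the cost. This already happens for $t=(1,3,2,4)$.

The order that gives $r^\star=1$ here forces $r^\star>N/7$ when the links are one-way.

**Bipartite networks.** Let $p\ge2$ and let $\mathcal G$ be bipartite with sides $A$ and $B$. Suppose that $|\omega_1^i|>|\omega_2^i|$ on $A$ and $|\omega_1^i|<|\omega_2^i|$ on $B$. For $W\in\mathcal W$,

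$$\sum_{i\in A}W_{ii}\omega^i\omega^{i\top}=-\sum_{i\in A,\,j\in B}W_{ij}\omega^i\omega^{j\top}=\sum_{j\in B}W_{jj}\omega^j\omega^{j\top}.$$

Taking the difference of the first two diagonal entries gives

$$\sum_iW_{ii}\,\big|(\omega_1^i)^2-(\omega_2^i)^2\big|=0 .$$

If $\mathrm{Sym}(W)\succeq0$, its diagonal therefore vanishes, and so does the whole matrix. By Theorem 4.1(c), no safe rule makes progress. Complete bipartite graphs thus show that no amount of connectivity guarantees one-hop descent for all generic weights.

## 6. Conclusions

For generic weights on an undirected network, continuous feasible descent from neighbors' marginal costs is possible exactly when the weight framework is universally rigid. On any digraph, continuous shift-invariant descent is possible exactly when linear descent is. For generic weights, relaying over $p$ hops suffices on every connected undirected graph. On directed rings, the distance is governed by the excitation of the weights and can be proportional to the network size.

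Three questions remain open: whether shift invariance can be removed from Theorem 4.1(b), how to close the gap in Theorem 4.3, and which networks admit feasible rules that converge without descending at every instant.

## References

[1] S.S. Kia, Distributed optimal in-network resource allocation algorithm design via a control theoretic approach, Systems Control Lett. 107 (2017) 49–57.

[2] G.M. Heal, Planning without prices, Rev. Econom. Stud. 36 (1969) 347–362.

[3] Y.C. Ho, L. Servi, R. Suri, A class of center-free resource allocation algorithms, Large Scale Syst. 1 (1980) 51–62.

[4] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, J. Optim. Theory Appl. 129 (2006) 469–488.

[5] A. Cherukuri, J. Cortés, Distributed generator coordination for initialization and anytime optimization in economic dispatch, IEEE Trans. Control Netw. Syst. 2 (2015) 226–237.

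[6] M. Doostmohammadian, A. Aghasi, M. Vrakopoulou, T. Charalambous, 1st-order dynamics on nonlinear agents for resource allocation over uniformly-connected networks, arXiv:2109.04822.

[7] J. Li, H. Su, Implicit tracking-based distributed constraint-coupled optimization, arXiv:2201.07627.

[8] M. Bianchi, S. Grammatico, The END: Estimation network design for efficient distributed equilibrium seeking, arXiv:2208.11377.

[9] I. Necoara, A. Patrascu, A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints, Comput. Optim. Appl. 57 (2014) 307–337.

[10] X. Wu, S. Magnússon, M. Johansson, Distributed safe resource allocation using barrier functions, Automatica 153 (2023) 111051.

[11] R. Connelly, Rigidity and energy, Invent. Math. 66 (1982) 11–33.

[12] S.J. Gortler, D.P. Thurston, Characterizing the universal rigidity of generic frameworks, Discrete Comput. Geom. 51 (2014) 1017–1036.

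[13] Z. Lin, L. Wang, Z. Chen, M. Fu, Z. Han, Necessary and sufficient graphical conditions for affine formation control, IEEE Trans. Automat. Control 61 (2016) 2877–2891.

[14] S.J. Gortler, C. Gotsman, L. Liu, D.P. Thurston, On affine rigidity, J. Comput. Geom. 4 (2013) 160–181.

[15] B. Hendrickson, Conditions for unique graph realizations, SIAM J. Comput. 21 (1992) 65–84.

[16] R. Connelly, S.J. Gortler, Universal rigidity of complete bipartite graphs, Discrete Comput. Geom. 57 (2017) 281–304.

[17] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[18] B.D.O. Anderson, C.R. Johnson Jr., Exponential convergence of adaptive identification and control algorithms, Automatica 18 (1982) 1–13.
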